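# Nonautonomous Dynamical Ky Fan Minimax Inequalities on Solid Convex Sets: Well-Posedness under Pointwise Integrability and the Sharp Variation Exponent 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Cauchy problem for dynamical Ky Fan minimax inequalities governed by a measurable family of monotone equilibrium bifunctions, on a closed convex set with nonempty interior in a separable Hilbert space. We assume that, at each interior point separately, the minimal section of the associated operator is integrable in time. Regularity in time, growth conditions and local majorants are not required. We prove that there is exactly one integral solution, that it is the uniform limit of the Yosida trajectories, and that it is stable under averaging in time. This solution always has finite 3/2-variation. Pointwise $L^q$ integrability, $1\le q<\infty$, gives finite $(q+2)/(q+1)$-variation. These exponents are optimal, and the solution can be nowhere differentiable even for gradients of smooth convex functions. The main tool is a maximal inequality for truncated Brézis-Haraux transforms. As an application we obtain a Carathéodory theorem, in the sense of the Pettis integral, for monotone differential equations without an integrable majorant.

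**Keywords:** Ky Fan minimax inequality, nonautonomous evolution, integral solution, Brézis-Haraux transform, maximal inequality, $p$-variation.

**2020 Mathematics Subject Classification:** 34G20, 34G25, 34A12, 47H05, 47J35.

## 1. Introduction

Let $H$ be a separable real Hilbert space, $K\subset H$ a nonempty closed convex set, and $\Gamma_t\colon K\times K\to\mathbb R$ a family of monotone equilibrium bifunctions. We consider the following problem: find $x$ with values in $K$ such that $x(0)=x_0$ and

$$\text{(NDFMI)}\qquad \Gamma_t(x(t),y)+\langle\dot x(t),y-x(t)\rangle\ge0,\quad\forall y\in K,\ \text{for a.e. }t.\tag{1}$$

Equivalently, $\dot x+A_tx\ni0$, where $A_t$ is the maximal monotone operator associated with $\Gamma_t$.

Chbani, Mazgouri and Riahi [10] proved weak ergodic convergence of the trajectories of (1) under an integrability condition on the Brézis-Haraux transform of $\Gamma_t$. They solved bilevel equilibrium problems by means of the special case

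$$\text{(EDES)}\qquad\Gamma_t=\beta(t)f+g.\tag{2}$$

Their existence theorem concerns (2) only. It requires $\dot\beta\in L^\infty_{loc}$ and a uniform estimate on Yosida approximations, and they ask whether existence extends to (1). In the operator setting of Attouch, Cabot and Czarnecki [1], which develops [2], existence is a standing assumption.

The well-posedness theories known to us impose a condition that is uniform in the state variable. One group controls the dependence of $A_t$ on $t$ uniformly on bounded sets or on the whole graph; see Kato [16], Crandall and Pazy [11], Evans [14], Vladimirov [19], and [4, 17]. A second group uses a growth bound in which one integrable function of time serves all points of a ball; see [3], the finite-dimensional result [9], and the recent theory of Carathéodory forcing of Bothe [7]. The variational approach, see [15], likewise assumes uniform growth and coercivity.

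We drop this uniformity. Let $\operatorname{int}K\neq\emptyset$ and let the resolvents be measurable in $t$. Suppose that each $y\in\operatorname{int}K$ has its own integrable function $k_y$ such that

$$\Gamma_t(y,z)\ge-k_y(t)\|z-y\|,\quad\forall z\in K.\tag{3}$$

No relation between the functions $k_y$ is assumed. For $\dot x+F(t,x)=0$, condition (3) says that $F(\cdot,y)$ is integrable for each $y$. Under these assumptions we prove the following on bounded time intervals.

- Problem (1) has exactly one integral solution. It is the uniform limit of the Yosida trajectories and has finite 3/2-variation (Theorem 4.5).
- The solution is stable when the time primitives of the minimal sections converge and their $L^1$ norms stay bounded at each point (Theorem 4.6).
- If the $k_y$ belong to $L^q$, $1\le q<\infty$, the solution has finite $\frac{q+2}{q+1}$-variation. This exponent cannot be lowered, and absolutely continuous solutions may fail to exist on every initial interval (Theorem 5.4). For $q=\infty$ the solution is absolutely continuous (Proposition 4.7).
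- If $K=H$ and $F(t,\cdot)$ is continuous and monotone, the solution satisfies $x(t)=x_0-\int_0^tF(s,x(s))\,ds$ in the Pettis sense. It is the only continuous function of finite $p$-variation, $p<2$, that does so (Theorem 5.1).

Thus, under (3), the question of [10] has a negative answer for absolutely continuous solutions, although the problem is well posed. The assumption on the interior cannot be omitted (Example 5.5).

The difficulty is that (3) concerns constant test points, whereas uniqueness requires test points that follow a trajectory. We show that a pointwise integrable family of convex functions has an integrable majorant along small curves of finite $p$-variation, $p<2$. Testing with sparse random vectors then shows that every trajectory is such a curve on short intervals.

Several ingredients are classical. Integral solutions are due to Bénilan [5], and comparing two weak solutions through their midpoint is a standard device for evolution variational inequalities. The truncated transform is the convex function used by Borwein and Fitzpatrick [6] to prove local boundedness. Chaining goes back to Kolmogorov and Dudley [13]. Bounds on the length obtained from an interior ball are standard when a majorant is available, see for instance [18]. For nowhere differentiable Pettis primitives, see [12].

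Section 2 fixes the hypotheses and Section 3 proves the maximal inequality. Section 4 contains the main results. Applications and examples are given in Section 5.

## 2. Preliminaries and integral solutions for (NDFMI)

We work on $I=[0,1]$; other bounded intervals follow by rescaling. We write $[\varphi]_s^t=\varphi(t)-\varphi(s)$, and $B_r$ for the closed ball of radius $r$ centered at $0$. For $J\subset I$, $u\colon J\to H$ and $p\ge1$, the $p$-variation of $u$ is the seminorm

$$V_p(u)=\sup\Big\{\Big(\sum_i\|u(t_i)-u(t_{i-1})\|^p\Big)^{1/p}:\ t_0<\dots<t_n\text{ in }J\Big\}.$$

### 2.1. Hypotheses

All bifunctions $f\colon K\times K\to\mathbb R$ below satisfy, for $x,y,z\in K$:

- (H$_1$) $f(x,x)=0$;
- (H$_2$) $f(x,y)+f(y,x)\le0$;
- (H$_3$) $\limsup_{s\downarrow0}f((1-s)x+sz,y)\le f(x,y)$;
- (H$_4$) $f(x,\cdot)$ is convex and lower semicontinuous.

Put $A^fx=\{v: f(x,y)\ge\langle v,y-x\rangle\ \forall y\in K\}$ for $x\in K$, and $A^fx=\emptyset$ otherwise. This operator is maximal monotone, see [10, Section 2]. By (H$_4$) its domain contains $\operatorname{int}K$, so it is locally bounded there [8, Chapter II].

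Set $A_t=A^{\Gamma_t}$, $J_{t,\lambda}=(\mathrm{Id}+\lambda A_t)^{-1}$ and $A_{t,\lambda}=(\mathrm{Id}-J_{t,\lambda})/\lambda$. Let $A_t^\circ y$ be the element of least norm in $A_ty$, with $\|A^\circ_ty\|=+\infty$ if $A_ty=\emptyset$. By the subdifferential sum rule, (3) means $\|A_t^\circ y\|\le k_y(t)$.

We use the following facts from [8, Chapter II]. The map $J_{t,\lambda}$ is nonexpansive, $A_{t,\lambda}$ is monotone, and $A_{t,\lambda}y\in A_tJ_{t,\lambda}y$. As $\lambda\downarrow0$,

$$\|A_{t,\lambda}y\|\uparrow\|A_t^\circ y\|\quad(y\in H),\qquad A_{t,\lambda}y\to A_t^\circ y\quad(y\in\operatorname{dom}A_t).\tag{4}$$

Our first hypothesis is

**(M)** the map $t\mapsto J_{t,\lambda}y$ is measurable for all $\lambda>0$ and $y\in H$.

By (4), we may then define, for $1\le q\le\infty$,

$$\Phi_q(y)=\big\|\,t\mapsto\|A_t^\circ y\|\,\big\|_{L^q(I)},\qquad D_q=\{y:\Phi_q(y)<\infty\}\subset K.$$

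Our second hypothesis is slightly weaker than the one in the Introduction:

**(I)** the set $D_1$ is dense in $K$ and is not meager in $H$.

**Lemma 2.1.** *Under (M), $\Phi_q$ is lower semicontinuous. If $D_q$ is not meager, then $\Phi_q$ is bounded on some ball.*

*Proof.* By (4), $y\mapsto\|A_t^\circ y\|$ is lower semicontinuous. The same follows for $\Phi_q$, by Fatou's lemma if $q<\infty$ and directly if $q=\infty$. One of the closed sets $\{\Phi_q\le n\}$ must then have an interior point. □

In particular, (I) implies $\operatorname{int}K\ne\emptyset$. Whenever we use such a ball, we translate its center to $0$.

### 2.2. Integral solutions

**Definition 2.2.** Let $D$ be a dense subset of $K$. A *monotone field* on $D$ is a family $a(\cdot,y)\in L^1(I;H)$, $y\in D$, such that $\langle a(t,y)-a(t,z),y-z\rangle\ge0$ a.e., for each pair $y,z\in D$. An *$a$-solution* is a continuous function $x\colon I\to K$ such that

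$$\big[\tfrac12\|x-y\|^2\big]_s^t\le\int_s^t\langle a(\tau,y),y-x(\tau)\rangle\,d\tau,\qquad\forall y\in D,\ s\le t.\tag{5}$$

An *integral solution* of (1) is an $a$-solution for $D=D_1$ and $a(t,y)=A_t^\circ y$. A *strong solution* is an absolutely continuous function satisfying (1).

By monotonicity, strong solutions are integral solutions. We say that a field satisfies $(\mathrm B_q)$, with constants $r,M>0$, if

$$B_r\subset D\quad\text{and}\quad\|a(\cdot,z)\|_{L^q}\le M\quad\forall z\in B_r.$$

Note that $(\mathrm B_q)$ implies $(\mathrm B_1)$.

**Lemma 2.3.** *Under $(\mathrm B_1)$, every $a$-solution satisfies $\|x(t)\|\le R:=\max\{r,\|x(0)\|+2M\}$. For nonoverlapping intervals $[s_i,t_i]$,*

$$-\sum_i\big[\tfrac12\|x\|^2\big]_{s_i}^{t_i}\le\tfrac12R^2+RM.\tag{6}$$

*Proof.* Take $y=0$ in (5). The number $S=\max\|x\|$ satisfies $S^2\le\|x(0)\|^2+2MS$, so $S\le R$. Moreover, $\frac12\|x(t)\|^2-R\int_0^t\|a(\tau,0)\|d\tau$ is nonincreasing, which gives (6). □

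## 3. A maximal inequality for the Brézis-Haraux transform

Let $a$ be a monotone field and $Y\subset D\cap B_R$ a nonempty, at most countable set. Define

$$\Psi_t^Y(z)=\sup_{y\in Y}\,\langle a(t,y),z-y\rangle_+ ,\qquad z\in H.$$

This is the positive part of the Brézis-Haraux transform at $(z,0)$, with the supremum restricted to $Y$. It is measurable in $t$, and convex and lower semicontinuous in $z$. By monotonicity,

$$\int_I\Psi^Y_t(z)\,dt\le(R+\|z\|)\,\|a(\cdot,z)\|_{L^1},\qquad z\in D.\tag{7}$$

For $1\le p<2$ put $c_p=4\sqrt2\sum_{j\ge1}2^{-j(1-p/2)}$. Note that $c_p\ge4\sqrt2$.

**Proposition 3.1.** *Let $\Psi_t\colon H\to[0,+\infty]$ be convex and lower semicontinuous, and let $\Psi_t(z)$ be measurable in $t$ for each $z$. Assume that $\int_I\Psi_t(z)dt\le L$ for all $z\in B_r$. Let $J\subset I$, $1\le p<2$ and $u\colon J\to H$ satisfy $\|u\|\le\rho$, $V_p(u)\le V$ and*

$$c_p\big(\rho+\rho^{1-p/2}V^{p/2}\big)\le r.\tag{8}$$

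*Then there is a measurable function $\Psi^*$ such that*

$$\Psi_t(u(s))\le\Psi^*(t)\quad\forall t\in I,\ s\in J,\qquad\int_I\Psi^*\,dt\le8L.$$

*Proof.* **Step 1.** We first show that

$$\sum_{i=1}^n\|z_i\|^2\le r^2/8\quad\Longrightarrow\quad\int_I\max_i\Psi_t(z_i)\,dt\le8L.\tag{9}$$

Let $\varepsilon_i$ be independent symmetric signs, $G=\sum\varepsilon_iz_i$ and $G_i=G-\varepsilon_iz_i$. By convexity, one of the two numbers $\Psi_t(z_i\pm G_i)$ is at least $\Psi_t(z_i)$. Since $G_i$ is symmetric and independent of $\varepsilon_i$, we get $\mathbb P(\Psi_t(G)\ge\Psi_t(z_i))\ge1/4$. Chebyshev's inequality gives $\mathbb P(\|G\|>r)\le1/8$. Hence, for all $i$ and $t$,

$$\Psi_t(z_i)\le8\,\mathbb E\big[\mathbf 1_{\{\|G\|\le r\}}\Psi_t(G)\big].$$

The right-hand side does not depend on $i$, and integration gives (9).

**Step 2.** We may assume $\rho>0$ and $J\ne\emptyset$. Put $Q_0=\{0\}$. For $j\ge1$, let $Q_j$ be a maximal subset of $u(J)$ whose points are at mutual distance greater than $2^{-j}\rho$. Ordering such points in time shows that

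$$N_j:=\#Q_j\le1+(2^jV/\rho)^p.$$

For $j\ge0$, each point of $u(J)$ is within $2^{-j}\rho$ of $Q_j$. So for $j\ge1$ and $z\in Q_j$ we can choose $\pi_jz\in Q_{j-1}$ with $\|z-\pi_jz\|\le2^{1-j}\rho$.

Set $\lambda_j=\sqrt{8N_j}\,2^{1-j}\rho/r$. By (8), $\sum_j\lambda_j\le1$, and we increase $\lambda_1$ so that the sum equals $1$. By (9), the function

$$\psi_j(t)=\max\Big\{\Psi_t(0),\ \max_{z\in Q_j}\Psi_t\big((z-\pi_jz)/\lambda_j\big)\Big\}$$

has integral at most $8L$. Put $\Psi^*=\sum_j\lambda_j\psi_j$.

A point of $Q_n$ is a sum of one difference $z-\pi_jz$ from each level $j\le n$. Convexity therefore gives $\Psi_t\le\Psi^*(t)$ on $Q_n$. Lower semicontinuity extends this bound to $u(J)$. □

## 4. Regularity, uniqueness and existence

### 4.1. The variation estimate

**Theorem 4.1.** *Let $1\le q<\infty$ and $p=\frac{q+2}{q+1}$. If a monotone field $a$ satisfies $(\mathrm B_q)$, then every $a$-solution satisfies $V_p(x)\le C$. The constant $C$ depends only on $q$, $r$, $M$ and an upper bound for $\|x(0)\|$.*

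*Proof.* **Step 1: an extremal family of intervals.** Let $R$ be as in Lemma 2.3. Fix $n$, and let $V$ be the maximum of

$$\Big(\sum_{i=1}^n\|x(t_i)-x(s_i)\|^p\Big)^{1/p}\qquad\text{over}\quad 0\le s_1\le t_1\le s_2\le\dots\le t_n\le1.$$

It suffices to bound $V$ independently of $n$, so we assume $V\ge R$. Take a maximizing family, put $\Delta_i=x(t_i)-x(s_i)$, and discard the indices with $\Delta_i=0$. By maximality,

$$\|x(t)-x(s_i)\|\le\|\Delta_i\|\quad\text{on }[s_i,t_i],\tag{10}$$

and the restriction of $x$ to the points $s_i$ has $p$-variation at most $V$. Define

$$e_i=\frac{\Delta_i}{\|\Delta_i\|},\qquad w_i=\Big(\frac{\|\Delta_i\|}{V}\Big)^{p-1},\qquad\eta=\frac r8,\qquad\kappa=\frac{r}{4c_pR^{1-p/2}V^{p/2}}\le1.$$

The exponent conjugate to $p$ is $q+2$. Hence

$$\sum_iw_i^{q+2}=1,\qquad\sum_iw_i\|\Delta_i\|=V,\qquad\kappa\|\Delta_i\|\le\kappa w_iV^{p-1}(2R)^{2-p}\le\eta w_i.\tag{11}$$

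**Step 2: a sparse random test point.** Let $\xi_i\in\{-1,0,1\}$ be independent, with $\mathbb P(\xi_i=1)=\mathbb P(\xi_i=-1)=w_i^q/4$. All expectations below are finite sums. Put

$$Z=\eta\sum_j\xi_jw_je_j,\qquad Z_i=Z-\eta\xi_iw_ie_i,\qquad\Omega_i=\{\|Z_i\|\le\eta\}.$$

The vector $Z_i$ is symmetric and independent of $\xi_i$. By (11), $\mathbb E\|Z_i\|^2\le\eta^2/2$. Therefore

$$\mathbb P(\Omega_i)\ge\tfrac12,\qquad\mathbb E[\mathbf 1_{\Omega_i}Z_i]=0.\tag{12}$$

Let $Y$ be the set of values of $Z$ that lie in $B_r$, and write $\Psi=\Psi^Y$. By (7), we may take $L=2rM$ in Proposition 3.1. The choice of $\kappa$ ensures (8) for $u=-2\kappa x$ restricted to the points $s_i$. We obtain $\Psi^*$ with

$$\Psi_t(-2\kappa x(s_i))\le\Psi^*(t)\quad\text{for all }i,\qquad\int_I\Psi^*\,dt\le16rM.\tag{13}$$

**Step 3: testing on $[s_i,t_i]$.** On $\Omega_i$, the point $y_i=Z_i-\eta w_ie_i$ belongs to $Y$. With $z_i=(1+\kappa)Z_i-\kappa x(s_i)$ we have

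$$\kappa(y_i-x(t))=(z_i-y_i)+(1+\kappa)(y_i-Z_i)+\kappa(x(s_i)-x(t)).$$

For $t\in[s_i,t_i]$, the last two terms have total norm at most $3\eta w_i$, by (10) and (11). For the first term, convexity and (13) give

$$\langle a(t,y_i),z_i-y_i\rangle\le\Psi_t(z_i)\le\tfrac12\Psi_t(2(1+\kappa)Z_i)+\tfrac12\Psi^*(t).$$

Thus (5) yields, on $\Omega_i$,

$$\begin{aligned}&\kappa\Big(\big[\tfrac12\|x\|^2\big]_{s_i}^{t_i}-\langle\Delta_i,Z_i\rangle+\eta w_i\|\Delta_i\|\Big)\\&\qquad\le\int_{s_i}^{t_i}\Big(\tfrac12\Psi_t(2(1+\kappa)Z_i)+\tfrac12\Psi^*(t)+3\eta w_i\|a(t,y_i)\|\Big)dt.\end{aligned}\tag{14}$$

**Step 4: averaging.** Introduce two functions that do not depend on $i$:

$$b(t)=\Big(\mathbb E\big[\mathbf 1_{\{\|Z\|\le r\}}\|a(t,Z)\|^q\big]\Big)^{1/q},\qquad c(t)=\mathbb E\big[\mathbf 1_{\{\|Z\|\le\eta\}}\Psi_t(2(1+\kappa)Z)\big].$$

We have $\int_Ib\le M$ by $(\mathrm B_q)$, and $\int_Ic\le2rM$ by (7).

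If $\xi_i=-1$ then $Z=y_i$, and if $\xi_i=0$ then $Z=Z_i$. These events are independent of $Z_i$, and their probabilities are $w_i^q/4$ and at least $1/2$ respectively. Together with Jensen's inequality, this gives

$$\mathbb E\big[\mathbf 1_{\Omega_i}\|a(t,y_i)\|\big]\le\frac{4b(t)}{w_i},\qquad\mathbb E\big[\mathbf 1_{\Omega_i}\Psi_t(2(1+\kappa)Z_i)\big]\le2c(t).$$

Put $h=c+\frac12\Psi^*+12\eta b$, so that $h\ge0$ and $\int_Ih\le12rM$. Take the expectation of (14) over $\Omega_i$ and use (12):

$$\big[\tfrac12\|x\|^2\big]_{s_i}^{t_i}+\eta w_i\|\Delta_i\|\le\frac2\kappa\int_{s_i}^{t_i}h\,dt.$$

Summing over $i$ and using (6) and (11), we arrive at

$$\frac r8\,V\le96\,c_pMR^{1-p/2}V^{p/2}+\tfrac12R^2+RM.$$

Since $p<2$, this bounds $V$. □

### 4.2. A comparison principle

The next lemma gives both uniqueness and strong convergence of approximations. For the second purpose we must allow discontinuous curves.

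**Lemma 4.2.** *Let $a$ be a monotone field satisfying $(\mathrm B_1)$. Let $m\colon I\to K$ have finite 3/2-variation, and let $E\colon I\to\mathbb R$ satisfy*

$$\big[E+\tfrac12\|m-y\|^2\big]_s^t\le\int_s^t\langle a(\tau,y),y-m(\tau)\rangle\,d\tau,\qquad\forall y\in D,\ s\le t.\tag{15}$$

*Then $E$ is nonincreasing.*

*Proof.* We show that $E(1)\le E(0)$; the same argument applies on any subinterval. Let $V=V_{3/2}(m)$, and let $R\ge1$ bound $\|m\|$. Fix $\theta\in(0,\frac12)$ and $\delta\in(0,1)$.

Since $V<\infty$, the function $m$ has one-sided limits everywhere. So there is a partition $0=t_0<\dots<t_n=1$ such that $m$ oscillates by at most $\delta$ on each open interval $(t_i,t_{i+1})$. As $0\in K$ and $D$ is dense in $K$, we can choose for each $s$ a point $\tilde m(s)$ with

$$\|\tilde m(s)-m(s)\|\le\delta/n,\qquad y(s):=(1-\theta)\tilde m(s)\in D.$$

Next choose $t_i'\in(t_i,t_{i+1})$ such that $3R\sum_i\int_{t_i}^{t_i'}\|a(\tau,y(t_i))\|d\tau\le\delta$. On each of the $2n$ intervals $[s,t]$ of the refined partition, apply (15) with $y=y(s)$, and add the results.

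For the left-hand sides, observe that

$$\big[\tfrac12\|m-(1-\theta)m(s)\|^2\big]_s^t=\tfrac{1-\theta}2\|m(t)-m(s)\|^2+\tfrac\theta2\big[\|m\|^2\big]_s^t.$$

Replacing $(1-\theta)m(s)$ by $y(s)$ changes this by at most $2R\delta/n$. So the left-hand sides add up to at least $E(1)-E(0)-\theta R^2/2-4R\delta$.

On the right, the intervals $[t_i,t_i']$ contribute at most $\delta$. On $J=\bigcup_i(t_i',t_{i+1})$ define

$$u(\tau)=\frac{1-\theta}\theta\big(\tilde m(t_i')-m(\tau)\big),\qquad\tau\in(t_i',t_{i+1}).$$

Then $y(t_i')-m(\tau)=\frac\theta{1-\theta}\big(u(\tau)-y(t_i')\big)$. Hence on $J$ the integrand is at most $2\theta\,\Psi^Y_\tau(u(\tau))$, where $Y=\{y(t_i')\}_i\subset B_{2R}$.

We have $\|u\|\le2\delta/\theta$ and $V_{3/2}(u)\le(2V+2)/\theta$. For fixed $\theta$ and small $\delta$, Proposition 3.1 therefore applies with $L=(2R+r)M$. It gives

$$E(1)-E(0)\le\theta\,(R^2/2+16L)+(4R+1)\delta.$$

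Let $\delta\to0$ and then $\theta\to0$. □

**Corollary 4.3.** *Under $(\mathrm B_1)$, the distance between two $a$-solutions $x,\tilde x$ is nonincreasing.*

*Proof.* By Theorem 4.1, $m=(x+\tilde x)/2$ has finite 3/2-variation. The average of the two inequalities (5) is (15) with $E=\frac18\|x-\tilde x\|^2$. □

**Proposition 4.4.** *Let $a$ and $a_k$ be monotone fields on $D$ satisfying $(\mathrm B_1)$ with the same constants. Suppose that, for every $y\in D$,*

$$\sup_k\|a_k(\cdot,y)\|_{L^1}<\infty,\qquad\omega_k(y):=\max_{t\in I}\Big\|\int_0^t(a_k-a)(\tau,y)\,d\tau\Big\|\to0.\tag{16}$$

*If $x_k$ is an $a_k$-solution and $x_k(0)\to x_0$, then $x_k$ converges uniformly to an $a$-solution starting at $x_0$.*

*Proof.* By Corollary 4.3, it suffices to find such a limit along a subsequence of any given subsequence.

**Step 1: a weak limit.** Lemma 2.3 and Theorem 4.1 give uniform bounds $\|x_k\|\le R$ and $V_{3/2}(x_k)\le V$. For $y\in B_r$, the function

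$$\tfrac12\|x_k(t)-y\|^2-(R+r)\int_0^t\|a_k(\tau,y)\|d\tau$$

is nonincreasing. So $\|x_k-y\|^2$ has uniformly bounded total variation. By Helly's theorem and a diagonal argument, we may assume that $\|x_k(t)-y\|^2$ converges for all $t$ and all $y$ in a countable dense subset of $B_r$ containing $0$.

Consequently, for every $t$, $x_k(t)$ converges weakly to some $x(t)\in K$, and

$$E(t)=\lim_k\tfrac12\|x_k(t)-x(t)\|^2$$

exists. Moreover, $E(0)=0$ and $V_{3/2}(x)\le V$. For every $y$ we have $\frac12\|x_k(t)-y\|^2\to E(t)+\frac12\|x(t)-y\|^2$.

**Step 2: passage to the limit.** Fix $y\in D$. We claim that, uniformly in $t$,

$$\int_0^t\langle a_k(\tau,y),y-x_k\rangle\,d\tau\longrightarrow\Lambda(t):=\int_0^t\langle a(\tau,y),y-x\rangle\,d\tau.\tag{17}$$

With $a$ in place of $a_k$ on the left, this follows from dominated convergence. To treat $a_k-a$, start a new interval each time $x_k$ has moved by $\delta$. This approximates $x_k$ within $\delta$ by a step function with at most $1+(V/\delta)^{3/2}$ steps. The contribution of $a_k-a$ is therefore at most

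$$\delta\,\|(a_k-a)(\cdot,y)\|_{L^1}+2\big(1+(V/\delta)^{3/2}\big)(R+\|y\|)\,\omega_k(y)$$

in absolute value. Letting $k\to\infty$ and then $\delta\to0$ proves (17).

Thus (15) holds with $m=x$. Since $E\ge0$ and $E(0)=0$, Lemma 4.2 gives $E\equiv0$. Hence $x_k(t)\to x(t)$ in norm, and $x$ satisfies (5).

**Step 3: continuity and uniform convergence.** The one-sided limits of $x$ exist and lie in $K$. By (5) and density,

$$\|x(t+)-y\|\le\|x(t)-y\|\le\|x(t-)-y\|\qquad\forall y\in K.$$

The choices $y=x(t)$ and $y=x(t-)$ show that $x$ is continuous.

Let $t_k\to t$, and take $s<t$, or $s=0$ if $t=0$. By (5) and (17),

$$\limsup_k\tfrac12\|x_k(t_k)-y\|^2\le\tfrac12\|x(s)-y\|^2+\Lambda(t)-\Lambda(s).$$

Let $s\to t$, and then $y\to x(t)$ in $D$. We obtain $x_k(t_k)\to x(t)$. The same holds along every subsequence, so the convergence is uniform. □

### 4.3. Well-posedness and stability

**Theorem 4.5.** *Let the bifunctions $\Gamma_t$ satisfy (H$_1$)–(H$_4$), (M) and (I), and let $x_0\in K$.*

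(i) *Problem (1) has exactly one integral solution $x$ with $x(0)=x_0$. The distance between two integral solutions is nonincreasing.*

(ii) *The solutions of $\dot x_\lambda+A_{t,\lambda}x_\lambda=0$, $x_\lambda(0)=x_0$, converge uniformly to $x$ as $\lambda\downarrow0$.*

(iii) *The solution has finite 3/2-variation. If $D_q$ is not meager for some $q\in[1,\infty)$, it has finite $\frac{q+2}{q+1}$-variation.*

*Proof.* By Lemma 2.1, we may assume that the field $A_t^\circ$ on $D_1$ satisfies $(\mathrm B_1)$. Then $\|J_{t,\lambda}z\|\le\|z\|+\lambda\|A_t^\circ0\|$. So the map

$$u\longmapsto\Big(t\mapsto e^{-t/\lambda}x_0+\frac1\lambda\int_0^te^{(s-t)/\lambda}J_{s,\lambda}u(s)\,ds\Big)$$

is well defined on $\mathcal C(I;K)$. It maps this space into itself because $K$ is closed and convex, and it is a contraction with constant $1-e^{-1/\lambda}$. Its fixed point is $x_\lambda$.

By monotonicity, $x_\lambda$ is a solution for the field $A_{t,\lambda}$ on $D_1$. By (4) and dominated convergence, these fields satisfy the hypotheses of Proposition 4.4 along any sequence $\lambda_k\downarrow0$. This proves existence and (ii). Corollary 4.3 completes (i). Assertion (iii) follows from Lemma 2.1 and Theorem 4.1. □

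This proof uses only that each $A_t$ is maximal monotone with domain in $K$. The theorem therefore holds for $\dot x+A_tx\ni0$ for every such family satisfying (M) and (I).

**Theorem 4.6.** *Let $\operatorname{int}K\ne\emptyset$, and let $\Gamma_t$ and $\Gamma_t^k$ satisfy (H$_1$)–(H$_4$) and (M). Denote their minimal sections by $a$ and $a_k$. Suppose that, for each $y\in\operatorname{int}K$, the function $a(\cdot,y)$ is integrable and (16) holds. If the initial values converge, then the integral solutions for $\Gamma^k_t$ converge uniformly to the corresponding integral solution for $\Gamma_t$.*

*Proof.* The function $y\mapsto\|a(\cdot,y)\|_{L^1}+\sup_k\|a_k(\cdot,y)\|_{L^1}$ is lower semicontinuous and finite on $\operatorname{int}K$. By Baire's theorem it is bounded on a ball in $\operatorname{int}K$. Apply Proposition 4.4 and Corollary 4.3 with $D=\operatorname{int}K$. □

### 4.4. Strong solutions

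**Proposition 4.7.** *In Theorem 4.5, $x$ is a strong solution if and only if it is absolutely continuous. This is the case if there is $k\in L^1(I)$ such that $\|A_t^\circ y\|\le k(t)$ a.e. for each $y$ in some ball. In particular, it is the case if $D_\infty$ is not meager.*

*Proof.* Let $D'$ be a countable subset of $D_1$ that is dense in $K$, and recall that $0\in\operatorname{int}K$.

**Step 1.** Suppose that $x$ is absolutely continuous. For a.e. $t$, differentiation of (5) shows that $v=-\dot x(t)$ satisfies $\langle v-A_t^\circ y,x(t)-y\rangle\ge0$ for all $y\in D'$. Fix such a $t$. The operator $A_t$ is locally bounded on $\operatorname{int}K$ and its graph is strong-weak sequentially closed. So for each $y\in\operatorname{int}K$ there is $b\in A_ty$ with $\langle v-b,x(t)-y\rangle\ge0$.

Let $w\in A_tz$ and $0<\varepsilon<1$. Take $y=\frac12(x(t)+(1-\varepsilon)z)\in\operatorname{int}K$. Then $x(t)-y=(1-\varepsilon)(y-z)+\varepsilon y$, and monotonicity gives

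$$\langle v,x(t)-y\rangle\ge(1-\varepsilon)\langle w,y-z\rangle+\varepsilon\langle A_t^\circ0,y\rangle.$$

As $\varepsilon\to0$ we get $\langle v-w,x(t)-z\rangle\ge0$. By maximality, $v\in A_tx(t)$.

**Step 2.** Suppose that $k$ is a majorant on $B_r$. Test (5) with the vector of length $r$ opposite to $x(t)-x(s)$:

$$r\|x(t)-x(s)\|\le-\big[\tfrac12\|x\|^2\big]_s^t+(R+r)\int_s^tk\,d\tau.$$

So $x$ has bounded variation. Write $dx=\nu\,d\mu$, where $\mu=|dx|$ and $\|\nu\|=1$, and let $\mu_s$ be the singular part of $\mu$.

Taking singular parts in (5), for $y\in D'$, shows that for $\mu_s$-a.e. $t$ we have $\langle\nu(t),x(t)-y\rangle\le0$ for all $y\in K$. On the other hand, $(x(t)-x(t-h))/\mu([t-h,t])\to\nu(t)$ as $h\downarrow0$, for $\mu$-a.e. $t$. The choice $y=x(t-h)$ shows that these two properties are incompatible. Hence $\mu_s=0$.

The last assertion follows from Lemma 2.1. □

## 5. Applications

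### 5.1. Monotone Carathéodory equations without a majorant

**Theorem 5.1.** *Let $F\colon I\times H\to H$. Suppose that $F(t,\cdot)$ is continuous and monotone for each $t$, and that $F(\cdot,y)\in L^1(I;H)$ for each $y$. Given $x_0\in H$, there is exactly one continuous function $x$, of finite $p$-variation for some $p<2$, such that*

$$\langle x(t)-x_0,h\rangle=-\int_0^t\langle F(s,x(s)),h\rangle\,ds,\qquad\forall h\in H,\ t\in I,\tag{18}$$

*with Lebesgue integrable integrands. It is the integral solution for $\Gamma_t(x,y)=\langle F(t,x),y-x\rangle$, and so it has finite 3/2-variation.*

*Proof.* Here $K=H$ and $A_t=F(t,\cdot)$. We have $\|z-J_{t,\lambda}u\|\le\|z+\lambda F(t,z)-u\|$. Choosing the first $z$ in a fixed dense sequence for which the right-hand side is below $1/n$ gives measurable approximations of $J_{t,\lambda}u$. So (M) holds and Theorem 4.5 applies. We may assume $(\mathrm B_1)$.

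Let $x$ be continuous with $x(0)=x_0$ and $V_p(x)<\infty$, $p<2$. It remains to show that (5) and (18) are equivalent for $x$.

**Step 1: two estimates.** Let $R>\max\|x\|+1$ and $\Psi=\Psi^Y$, where $Y$ is countable and dense in $B_R$. By continuity,

$$\langle F(t,y),h\rangle\le\Psi_t(y+h),\qquad y\in B_R,\ h\in H.\tag{19}$$

The function $z\mapsto\int_I\Psi_t(z)dt$ is convex, lower semicontinuous and, by (7), finite. It is therefore locally bounded. Given a continuous curve $u$ with $V_p(u)<\infty$, we can apply Proposition 3.1, centered at $u(s_0)$, on a neighborhood of each $s_0\in I$. By compactness,

$$\sup_s\Psi_t(u(s))\ \text{has an integrable majorant.}\tag{20}$$

For a partition $\pi$, let $x_\pi$ be the step function that takes the values of $x$ at the left endpoints. Let $\|h\|\le1$, and let $y_\pi$ be either $x+h$ or $x_\pi+h$. By (19) and convexity, for $\lambda>0$,

$$\pm\lambda\langle F(t,y_\pi),x_\pi-x\rangle\le\tfrac12\Psi_t(2y_\pi)+\tfrac12\Psi_t(\pm2\lambda(x_\pi-x)).$$

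For sufficiently fine $\pi$, the integral of the right-hand side is bounded independently of $\lambda$. This follows from (20) for the first term and from Proposition 3.1 for the second. Hence

$$\int_I|\langle F(t,y_\pi),x_\pi-x\rangle|\,dt\to0\quad\text{as the mesh of }\pi\text{ tends to }0.\tag{21}$$

**Step 2: (5) implies (18).** Apply (5) with $y=x_\pi+h$ on each interval of a partition of $[0,t]$, and add:

$$-\langle x(t)-x_0,h\rangle\le\int_0^t\langle F(s,x_\pi+h),\,h+x_\pi-x\rangle\,ds.$$

By (19)–(21) and dominated convergence, the right-hand side tends to $\int_0^t\langle F(s,x+h),h\rangle ds$. Replace $h$ by $\varepsilon h$ and divide by $\varepsilon$. The function $\langle F(s,x+\varepsilon h),h\rangle$ is nondecreasing in $\varepsilon$, and it is integrable for each $\varepsilon\in[0,1]$ by (19) and (20). Letting $\varepsilon\downarrow0$ and then changing the sign of $h$ proves (18).

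**Step 3: (18) implies (5).** Let $\Delta_i$ be the increments of $x$ along a partition of $[s,t]$. By (18),

$$\big[\tfrac12\|x-y\|^2\big]_s^t=\int_s^t\langle F(\tau,x),y-x_\pi\rangle\,d\tau+\tfrac12\sum_i\|\Delta_i\|^2.$$

The integrand is at most $\langle F(\tau,y),y-x\rangle+\langle F(\tau,x),x-x_\pi\rangle$. The last sum tends to $0$ with the mesh, because $p<2$. Now (21) gives (5). □

### 5.2. The system (EDES) and ergodic convergence

Suppose that (M) and (I) hold on every bounded interval $[0,T]$. By Theorem 4.5(ii), the solutions on these intervals agree, so they define a global integral solution.

The system (2) falls in the simpler case where a majorant exists. For solid $K$, both the differentiability of $\beta$ and the condition on Yosida approximations can be removed from [10, Theorem 2.9].

**Corollary 5.2.** *Let $\operatorname{int}K\ne\emptyset$, let $f,g$ satisfy (H$_1$)–(H$_4$), and let $0\le\beta\in L^1_{loc}([0,\infty))$. Then (EDES) has a unique strong global solution for each $x_0\in K$.*

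*Proof.* Let $j,j'$ be the $\lambda$-resolvents of $bf+g$ and $b'f+g$ at the same point, where $0\le b<b'$. Adding their defining inequalities gives $\|j-j'\|^2\le-\lambda(b'-b)f(j,j')$. Since $f(j,\cdot)$ has a continuous affine minorant, $j'\to j$ as $b'\downarrow b$. The resolvent is thus right-continuous in $b$, which yields (M).

Local boundedness of $A^f$ and $A^g$ gives $\|A_t^\circ y\|\le C(1+\beta(t))$ near each interior point. Apply Theorem 4.5 and Proposition 4.7. □

The ergodic theorem [10, Theorem 4.4] remains valid for our solutions, even when they are nowhere differentiable. Recall that $\mathcal G_{\Gamma_t}(z,v)=\sup_{y\in K}\{\Gamma_t(y,z)+\langle v,y-z\rangle\}$.

**Corollary 5.3.** *Assume (H$_1$)–(H$_4$), (M) and (I) on every interval $[0,T]$. Let $\Gamma_\infty$ satisfy (H$_1$)–(H$_4$) and have an equilibrium. Suppose that $\int_0^\infty\mathcal G_{\Gamma_t}(z,v)dt<\infty$ whenever $v\in A^{\Gamma_\infty}z$. Then, for every $x_0\in K$, the averages $\frac1t\int_0^tx(s)ds$ converge weakly to an equilibrium of $\Gamma_\infty$.*

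*Proof.* Put $j=J_{t,\lambda}x_\lambda=x_\lambda+\lambda\dot x_\lambda$. Since $-\dot x_\lambda\in A_tj$,

$$\tfrac{d}{dt}\tfrac12\|x_\lambda-z\|^2+\langle v,j-z\rangle\le\Gamma_t(j,z)+\langle v,j-z\rangle\le\mathcal G_{\Gamma_t}(z,v).$$

Integrate, and use Theorem 4.5(ii) together with $\int_s^tj=\int_s^tx_\lambda+\lambda[x_\lambda]_s^t$. This gives

$$\big[\tfrac12\|x-z\|^2\big]_s^t+\int_s^t\langle v,x-z\rangle\,d\tau\le\int_s^t\mathcal G_{\Gamma_\tau}(z,v)\,d\tau.$$

We conclude as in [1, 10]. The case $v=0$ shows that $\|x(t)-z\|$ converges for every equilibrium $z$. Dividing by $t$ shows that every weak cluster point $\bar x$ of the averages satisfies $\langle v,\bar x-z\rangle\le0$, so $0\in A^{\Gamma_\infty}\bar x$ by maximality. These are the two hypotheses of the Opial-Passty lemma [10, Lemma 4.2]. □

### 5.3. Examples showing optimality

**Theorem 5.4.** *Let $H=\ell^2$, $1\le q<\infty$ and $p=\frac{q+2}{q+1}$. There is a field $F$ as in Theorem 5.1 with the following properties.*

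(i) *Each $F(t,\cdot)$ is Lipschitz and is the gradient of a convex function.*

(ii) *$\sup_{y\in H}\|F(\cdot,y)\|_{L^q}<\infty$.*

(iii) *The integral solution starting at $0$ is nowhere differentiable. For every $p_0\in[1,p)$, it has infinite $p_0$-variation on every nondegenerate subinterval.*

*In particular, no strong solution starting at $0$ exists on any interval $[0,\tau]$, $\tau>0$.*

*Proof.* **Step 1: one block.** Write $H=\bigoplus_{k\ge1}H_k$ with $\dim H_k=2^k$. Fix $k$, and put

$$N=2^k,\qquad\varepsilon=N^{-1/(q+2)},\qquad\sigma=\frac1{k^2\varepsilon},\qquad I_n=\Big[\frac{n-1}N,\frac{n-1+k^{-2}}N\Big),\quad1\le n\le N.$$

Let $\delta=\delta_k=\sigma|I_n|=k^{-4}N^{-1/p}$. Let $(e_n)$ be an orthonormal basis of $H_k$, and let $C_n$ be the convex hull of $e_n$ and $H_k\cap B_\varepsilon$. For $y\in H_k$ define

$$x_k(t)=-\sigma\sum_n|I_n\cap[0,t]|\,e_n,\qquad F_k(t,y)=\sigma P_{C_n}\Big(e_n+\frac{y-x_k(t)}\delta\Big)\quad(t\in I_n),$$

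and $F_k(t,\cdot)=0$ for all other $t$. The projection $P_C$ is the Lipschitz gradient of the convex function $\frac12\|\cdot\|^2-\frac12d(\cdot,C)^2$. So $F_k$ has property (i). Also $\dot x_k+F_k(t,x_k)=0$ a.e.

**Step 2: at a fixed point the field is rarely large.** Fix $y\in H_k$. Call $n$ *active* if $\|F_k(t,y)\|>\sigma\varepsilon$ for some $t\in I_n$. We claim that at most $1573\,\varepsilon^{-2}$ indices are active.

Put $g_n=y/\delta+\sum_{j<n}e_j$. Let $n$ be active, let $u$ be the corresponding argument of $P_{C_n}$, and set $\zeta=u-P_{C_n}u$. Then $\|\zeta-g_n\|\le3$.

The point $P_{C_n}u$ maximizes $\langle\zeta,\cdot\rangle$ on $C_n$. Its norm exceeds $\varepsilon$, so it is a convex combination in which $e_n$ has positive weight. Thus $e_n$ is also a maximizer, and $\langle\zeta,e_n\rangle\ge\varepsilon\|\zeta\|$. It follows that $\langle g_n,e_n\rangle\ge\varepsilon\|g_n\|-6$.

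Let $m\in\{1,\dots,N\}$ minimize $\|g_m\|$. Since $\|g_n-g_m\|^2=|n-m|$ and $|\langle g_n-g_m,e_n\rangle|\le1$, every active $n$ satisfies

$$|n-m|\le4\|g_n\|^2,\qquad\langle g_m,e_n\rangle\ge\varepsilon\|g_n\|-7.$$

If $\varepsilon\|g_n\|\le14$, then $|n-m|\le784\,\varepsilon^{-2}$. Otherwise $\langle g_m,e_n\rangle>\frac\varepsilon2\|g_m\|$, which by Bessel's inequality happens for at most $4\varepsilon^{-2}$ indices. This proves the claim.

Since $\|F_k\|\le\sigma$ and $1/N=\varepsilon^{q+2}$, we obtain

$$\int_I\|F_k(t,y)\|^q\,dt\le\sigma^q\Big(\varepsilon^q+\frac{1573}{\varepsilon^2N}\Big)=1574\,k^{-2q}.\tag{22}$$

**Step 3: summing the blocks.** The field $F_k$ vanishes outside a set of times of measure $k^{-2}$. By the Borel-Cantelli lemma, for a.e. $t$ only finitely many $F_k(t,\cdot)$ are nonzero. For these $t$ put $F(t,y)=\sum_kF_k(t,y_k)$, where $y_k$ is the component of $y$ in $H_k$. For the remaining $t$ put $F(t,\cdot)=0$. Then (i) holds, and (22) gives (ii).

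As $\|x_k\|\le\delta_k2^{k/2}\le k^{-4}$, the function $x=\sum_kx_k$ is continuous. Adding the inequalities (5) for the blocks shows that it is the integral solution.

Across every dyadic interval of length $2^{-k}$, the increment of $x$ has norm at least $\delta_k$. For $p_0<p$ we have $2^k\delta_k^{p_0}\to\infty$, which proves the assertion on the variation. The case $p_0=1$ shows that the difference quotients of $x$ are unbounded at every point.

Finally, a strong solution on $[0,\tau]$ would coincide with $x$ by uniqueness. □

**Example 5.5** (neither part of (I) can be omitted). Let $H=\ell^2$ and $I_n=[1-2^{1-n},1-2^{-n})$, $n\ge1$. Put

$$S_ty=\frac\pi{2|I_n|}(y_{n+1}e_n-y_ne_{n+1})\quad(t\in I_n),\qquad\Gamma_t(x,y)=\langle S_tx,y-x\rangle.$$

Then $\int_I\|S_ty\|dt\le\pi\|y\|_{\ell^1}$ and $\int_I|\Gamma_t(x,y)|dt\le\pi\|x\|\|y\|$. We consider two choices of $K$:

- If $K=H$, then $D_1=\ell^1$ is dense, and every function $t\mapsto\Gamma_t(x,y)$ is integrable.
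- If $K=\{y:\|y\|_{\ell^1}\le2\}$, then $D_1=K$, but $K$ has empty interior.

In both cases there is no integral solution on $I$ starting at $e_1$. Indeed, the solution $x$ of $\dot x+S_tx=0$ on $[0,1)$ stays in $K$ and moves from $e_n$ to $e_{n+1}$ during $I_n$. So it has no limit at $1$.

Let $z$ be an integral solution with $z(0)=e_1$. We have $A_t^\circ y=S_ty$ for $y$ in a dense subset of $K$ contained in $D_1$. Hence, on compact subintervals of $[0,1)$, (5) holds with $a(t,y)=S_ty$ for every $y\in K$. Testing on $[s,s+h]$ with $y=x(s)$ shows that the upper right Dini derivative of $\|z-x\|^2$ is nonpositive at every $s<1$. So $z=x$ on $[0,1)$, contradicting continuity at $1$.

Density is needed for uniqueness. If $K=H=\mathbb R$ and $A_ty=y_+/t$, then $D_1=(-\infty,0]$. Every continuous, nonnegative, nonincreasing function then satisfies (5).

## 6. Conclusion and perspective

On a closed convex set with nonempty interior, measurability and pointwise integrability of the minimal sections make (NDFMI) well posed in the class of integral solutions. The Brézis-Haraux transform, which governs the asymptotic behavior in [1, 10], also replaces the missing majorant in the Cauchy problem. Pointwise $L^q$ integrability gives exactly the variation exponent $(q+2)/(q+1)$, and among these conditions only $q=\infty$ guarantees a strong solution.

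We have not decided whether (18) can have further continuous solutions whose $p$-variation is infinite for every $p<2$. It would also be of interest to find the corresponding exponents for accretive operators in Banach spaces, since both probabilistic steps above use the Hilbert structure.
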